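\documentclass[11pt,leqno,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{procedure}[theorem]{Procedure}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\fin}{f_{\mathit{in}}}
\newcommand{\fout}{f_{\mathit{out}}}

\title{Short hardness proofs for the shortest path and maximum flow problems\\
in planar additive flow networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an additive flow network, each edge that carries flow increases or
decreases that flow by a fixed amount. Mirzaei and Kfoury showed that the
shortest (simple) path, maximum in-flow and maximum out-flow problems are
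NP-hard in the strong sense for planar networks of this kind. We give
simpler proofs of all three results. For the shortest path problem, a loss
of one unit on each edge of a planar graph makes the longest path the
cheapest. For the flow problems, we subdivide a cubic planar graph $H$ and
attach a source or a sink to every vertex. The maximum out-flow is then the
independence number of $H$, and the maximum in-flow is six times that number.
\end{abstract}

\section{Introduction}
\label{sect:intro}

An edge of a classical flow network delivers exactly what it receives. An
edge of a \emph{generalized} network delivers a fixed multiple of what it
receives, and a maximum flow can still be found in polynomial
time~\cite{GPT}. Brandenburg and Cai~\cite{BC} introduced \emph{additive flow
networks}, in which a used edge adds or removes a fixed amount. For general
graphs they proved that the shortest path problem is NP-hard and that the
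maximum flow problem is NP-hard in the strong sense.

Mirzaei and Kfoury~\cite{MK} obtained strong NP-hardness for planar networks
(Theorems 13, 21 and 23 of their paper), and theirs are the only earlier
proofs of these statements that we know. For shortest paths they start from
the problem of avoiding forbidden transitions~\cite{KMMN}. They eliminate the
vertices of small degree and replace every remaining vertex by a gadget, with
four cases, one of which is a crossover. For maximum in-flow they start from
strongly planar 1-in-3SAT~\cite{Wu}. For maximum out-flow they appeal to a
further lemma on reversed networks.

We reprove the three theorems from two classical facts: Hamiltonian path is
NP-hard in planar graphs, and independent set is NP-hard in cubic planar
graphs. Our two reductions only double or subdivide edges and attach pendant
vertices, so planarity is immediate. The first needs no vertex gadgets, and
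its analysis is a single subtraction. The second treats in-flow and out-flow
together, with no reversal. The hard instances are also more restricted than
those of~\cite{MK}: the first reduction uses only the costs $0$ and $1$, and
the second uses only the numbers $0$, $1$ and $2$.

Several ingredients are borrowed. Encoding a longest path in a nonstandard
path objective is a familiar device; see for instance~\cite[Theorem~1]{YN}.
The doubled edges and the initial gain in Section~\ref{sect:path} appear
in~\cite{MK}. The variable gadget of~\cite{MK} already uses gains and
capacities to spread flow over all the edges leaving a vertex and to make two
vertices exclude each other. Our observation in Section~\ref{sect:flow} is
that this exclusion, placed on every edge of a graph, is enough by itself,
and for both objectives.

\paragraph{Organization of the Report.}
Section~\ref{sect:defs} fixes the model. Sections~\ref{sect:path}
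and~\ref{sect:flow} contain the two reductions, and Section~\ref{sect:future}
comments on approximation. Like the reduction in~\cite{MK}, that of
Section~\ref{sect:flow} creates many sources and sinks. An appendix, not
needed for the three theorems, treats a single source and a single sink when
edges may absorb flow.

\section{Definitions and preliminaries}
\label{sect:defs}

We use the model of~\cite{BC,MK}. An additive flow network
$N=(V,E,S,T,u,c,g)$ consists of a directed graph $(V,E)$, a set $S$ of sources
with no incoming edges, a set $T$ of sinks with no outgoing edges, and three
real numbers for every edge $e$: a capacity $u(e)>0$, a cost $c(e)$ and a
gain $g(e)$. A negative gain is a \emph{loss}. The network is \emph{planar} if
its graph is. If $x>0$ units enter $e$, then $e$ is \emph{used} and
\emph{delivers} $\max(0,x+g(e))$ units to its head. An unused edge delivers
nothing.

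\begin{definition}[\emph{Feasible flow, out-flow and in-flow}]
A \emph{feasible flow} $f$ specifies the real amount $f(e)\in[0,u(e)]$
entering each edge $e$, so that every vertex outside $S\cup T$ sends out
exactly the amount delivered to it. The \emph{out-flow} $\fout$ is the total
sent by the sources, and the \emph{in-flow} $\fin$ is the total delivered to
the sinks. The \emph{maximum out-flow} and \emph{maximum in-flow} problems ask
for a feasible flow maximizing $\fout$ and $\fin$, respectively.
\end{definition}

\begin{definition}[\emph{Shortest path}]
Let $\Pi=(e_1,\dots,e_r)$ be a simple path from a source $s$ to a sink $t$,
and send one unit, the \emph{seed flow}, along it.\footnote{The unit seed is
the convention of~\cite{BC} and of the hardness proof in~\cite{MK}.
Definition~7 of~\cite{MK} adjusts the seed in order to cover networks in which
one unit cannot reach $t$. In our networks every seed $\sigma\in(0,1]$ reaches
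$t$ along every simple path, and using it lowers all path costs by the same
amount $1-\sigma$.} Put
\[
\gamma_i=1+\sum_{j<i}g(e_j)\qquad(1\le i\le r+1).
\]
The path is \emph{feasible} if $0<\gamma_i\le u(e_i)$ for all $i\le r$ and
$\gamma_{r+1}>0$. Then $\gamma_i$ units enter $e_i$, and the \emph{cost} of
$\Pi$ is $\sum_{i\le r}c(e_i)\gamma_i$. The \emph{shortest path} problem asks
for a feasible simple path from $s$ to $t$ of minimum cost.
\end{definition}

A problem is NP-hard \emph{in the strong sense} if it remains NP-hard when all
numbers in the input are integers whose absolute values are bounded by a
polynomial in the size of the graph.

\section{Shortest path problem in planar additive flow networks}
\label{sect:path}

Brandenburg and Cai~\cite{BC} solve the shortest path problem in
pseudo-polynomial time when costs and gains are nonnegative integers. We keep
the costs nonnegative and use losses of one unit. Our starting point is a
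theorem of Itai, Papadimitriou and Szwarcfiter, which holds even for grid
graphs.

\begin{lemma}[\cite{IPS}]
\label{lem:ham}
Given a connected planar graph $H$ and two distinct vertices $a$ and $b$, it
is NP-complete to decide whether $H$ has a Hamiltonian path from $a$ to $b$.
\end{lemma}

\begin{procedure}[\emph{Planar graph into additive flow network}]
\label{proc:path}
Let $H,a,b$ be as in Lemma~\ref{lem:ham}, and let $n$ be the number of
vertices of $H$. All capacities are $n$.
\begin{enumerate}
\item Replace each edge of $H$ by two opposite directed edges of gain $-1$ and
      cost $0$.
\item Add a source $s$ and an edge $(s,a)$ of gain $n-1$ and cost $0$.
\item Add a sink $t$ and an edge $(b,t)$ of gain $0$ and cost $1$.
\end{enumerate}
\end{procedure}

\begin{example}
Let $H$ be the $4$-cycle with vertices $a,v,w,b$ in this order. Four units
reach $a$. The direct edge brings three of them to $b$, for a cost of $3$. The
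detour through $v$ and $w$ brings one, for a cost of $1$.
\end{example}

\begin{lemma}
\label{lem:path}
The shortest path in the network of Procedure~\ref{proc:path} has cost $1$ iff
$H$ has a Hamiltonian path from $a$ to $b$.
\end{lemma}

\begin{proof}
The simple paths from $s$ to $t$ are the simple paths of $H$ from $a$ to $b$,
extended by $(s,a)$ and $(b,t)$. Take one with $k$ edges in $H$, so that
$k\le n-1$. Exactly $n$ units reach $a$, and $n-j\ge1$ units remain after $j$
of these $k$ edges. The path is therefore feasible. Its cost is the amount
entering $(b,t)$, which is $n-k$. This is at least $1$, with equality iff the
path visits all $n$ vertices of $H$.
\end{proof}

\begin{theorem}
\label{thm:path}
For planar additive flow networks the shortest path problem is NP-hard in the
strong sense, even with one source, one sink, costs in $\{0,1\}$ and no cycle
of positive total gain.
\end{theorem}

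\begin{proof}
Procedure~\ref{proc:path} takes polynomial time, preserves planarity, and uses
integers of absolute value at most $n$. Every edge on a cycle has gain $-1$.
Apply Lemmas~\ref{lem:ham} and~\ref{lem:path}.
\end{proof}

\begin{remark}
The model permits negative costs, and the reduction in~\cite{MK} uses them.
With that freedom, strong NP-hardness already follows by setting $g\equiv0$
and $c\equiv-1$ on the same graph, since the path above then costs $-(k+2)$.
Procedure~\ref{proc:path} shows in addition that gains and losses cause
hardness when no cost is negative.
\end{remark}

\section{Maximum flow problem in planar additive flow networks}
\label{sect:flow}

Costs play no role in this section. A graph is \emph{cubic} if all its
vertices have degree $3$. We write $\alpha(H)$ for the largest size of an
\emph{independent set} of $H$, that is, a set of pairwise nonadjacent
vertices. Mohar states the following fact for vertex covers, which are the
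complements of independent sets.

\begin{lemma}[\cite{Mohar}]
\label{lem:ind}
Computing $\alpha(H)$ for a cubic planar graph $H$ is NP-hard.
\end{lemma}

\begin{procedure}[\emph{Cubic planar graph into additive flow network}]
\label{proc:flow}
Subdivide every edge $h$ of a cubic planar graph $H$ by a new vertex, also
called $h$. Attach a new source $s_v$ to each original vertex $v$, and a new
sink $t_h$ to each $h$. For each end $v$ of $h$, the directions, capacities
and gains are
\[
s_v\ \xrightarrow{\ u=1,\ g=2\ }\ v\
     \xrightarrow{\ u=1,\ g=1\ }\ h\
     \xrightarrow{\ u=2,\ g=0\ }\ t_h .
\]
\end{procedure}

\begin{lemma}
\label{lem:flow}
The network of Procedure~\ref{proc:flow} has maximum out-flow $\alpha(H)$ and
maximum in-flow $6\alpha(H)$.
\end{lemma}

\begin{proof}
\textbf{($\ge$)} Let $I$ be a largest independent set. For each $v\in I$, send
one unit from $s_v$. Three units reach $v$, and we put one on each edge
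leaving $v$. Each of the $3|I|$ edges $h$ of $H$ that meet $I$ has exactly one
end in $I$, so the vertex $h$ receives two units, which it passes to $t_h$.
This flow is feasible, with $\fout=|I|$ and $\fin=6|I|$.

\smallskip\noindent
\textbf{($\le$)} Let $f$ be any feasible flow, and let $I$ be the set of
vertices $v$ with $f(s_v,v)>0$. A vertex of $I$ receives more than two units.
Its three outgoing edges have capacity $1$, so all three are used, and each
delivers more than one unit. If both ends of some $h$ were in $I$, then $h$
would receive more than two units, although it can send only two. Hence $I$ is
independent, and $\fout\le|I|\le\alpha(H)$. The vertices of $H$ outside $I$
receive nothing and so send nothing. Thus at most $3|I|$ sinks receive flow,
at most two units each, and $\fin\le6|I|\le6\alpha(H)$.
\end{proof}

\begin{theorem}
\label{thm:flow}
For planar additive flow networks, with several sources and sinks allowed, the
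maximum in-flow and maximum out-flow problems are both NP-hard in the strong
sense. This holds even for acyclic networks with capacities in $\{1,2\}$ and
gains in $\{0,1,2\}$.
\end{theorem}

\begin{proof}
Procedure~\ref{proc:flow} takes polynomial time, preserves planarity, and
produces a network of the stated form. Apply Lemmas~\ref{lem:ind}
and~\ref{lem:flow}.
\end{proof}

\section{Conclusion and future work}
\label{sect:future}

Theorems~\ref{thm:path} and~\ref{thm:flow} contain the three hardness results
of~\cite{MK}. That paper also asks about approximation algorithms. If all gains
and capacities in Procedure~\ref{proc:path} are multiplied by a positive
integer $M$, a path with $k$ edges in $H$ costs $1+M(n-1-k)$. The optimum is
then $1$ if there is a Hamiltonian path from $a$ to $b$, and greater than $M$
otherwise. So, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm
approximates the planar shortest path problem within a factor polynomial in
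the number of vertices.

The proposition in the appendix likewise rules out every approximation factor
for the two planar flow problems, but it relies on losses. We leave open how
well these two problems can be approximated in planar networks without losses.

\appendix
\section{Maximum flow with a single source and a single sink}

The preliminaries of~\cite{MK} adopt the convention $|S|=|T|=1$ when
discussing shortest paths, whereas the flow reduction there has many sources
and sinks. We show here that both flow problems remain NP-hard in the strong
sense under that convention too. The argument is that of
Lemma~\ref{lem:flow}, with the sources replaced by a chain and the sinks by
edges that absorb their flow.

\begin{lemma}[de Berg and Khosravi~\cite{dBK}]
\label{lem:sat}
Satisfiability is NP-complete for CNF formulas of the following kind. Each
clause has at most three literals, all positive or all negative. The
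variable--clause incidence graph is given with a plane drawing in which the
variables lie on a horizontal line, the positive clauses and their edges lie
above it, and the negative clauses and their edges lie below it.
\end{lemma}

\begin{proposition}
For acyclic planar additive flow networks with one source, one sink, and
polynomially bounded integer capacities and gains (losses allowed), it is
NP-hard to distinguish the case in which the maximum in-flow and out-flow are
both $1$ from the case in which both are $0$.
\end{proposition}

\begin{proof}
Take a formula as in Lemma~\ref{lem:sat}, with variables $x_1,\dots,x_n$ from
left to right. Let $d(\ell)$ be the number of clauses containing the literal
$\ell$. The vertices are the source $s$, the sink $t$, points $p_0,\dots,p_n$,
the literals, the clauses, and a pendant vertex $z_C$ for each clause $C$. The
edges $(s,p_0)$ and $(p_n,t)$ have capacity $1$ and gain $0$. The other edges
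are
\begin{align*}
&p_{i-1}\ \xrightarrow{\ u=1,\ g=d(\ell)\ }\ \ell\
          \xrightarrow{\ u=1,\ g=0\ }\ p_i
   &&\text{for }\ell\in\{x_i,\neg x_i\},\\
&\ell\ \xrightarrow{\ u=1,\ g=2\ }\ C\
          \xrightarrow{\ u=2|C|,\ g=-2|C|\ }\ z_C
   &&\text{for }\ell\in C.
\end{align*}
The edge $(C,z_C)$ never delivers anything, so $C$ can dispose of any amount
up to $2|C|$ and no more. The network is acyclic. To draw it in the plane, put
$s,p_0,\dots,p_n,t$ on the line, with the $i$th variable between $p_{i-1}$ and
$p_i$, and split that variable into $x_i$ just above the line and $\neg x_i$
just below it.

If the formula is satisfiable, fix a satisfying assignment. Put one unit on
$(s,p_0)$, on $(p_n,t)$, and on every edge entering or leaving a false
literal. Each clause $C$ receives at most $3(|C|-1)\le2|C|$ units and disposes
of them. This gives $\fin=\fout=1$, the most that the capacities allow.

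Conversely, suppose that some feasible flow is nonzero. Tracing used edges
backwards in the acyclic network shows that $(s,p_0)$ is used. If $p_{i-1}$
receives flow, where $i\le n$, then some edge $(p_{i-1},\ell_i)$ is used. So
$\ell_i$ receives more than $d(\ell_i)$ units and must use all its
$d(\ell_i)+1$ outgoing edges, including the one to $p_i$. By induction we
obtain such a literal $\ell_i$ for every $i$. Make $\ell_1,\dots,\ell_n$
false. A clause $C$ with only false literals would receive more than $2|C|$
units, so this assignment satisfies the formula.
\end{proof}

\end{document}
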